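\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf Certifying the Pairs Selected by the Kendall Interaction Filter: Nontransitive Dice and the Minimax Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kendall Interaction Filter (KIF) can rank a pair of features first even when the two act additively on the log-odds of the label. We ask how many observations a filter needs to report a true interaction if it must stay silent, with high probability, under every additive model. For $p$ independent Gaussian features and log-odds $b+\beta X_jX_l$ with $\beta$ small, we prove that the answer is, up to constant factors,
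\[
\beta^{-5/2}\{2\cosh(b/3)\}^{1/\beta}+\beta^{-2}\log p .
\]
The second term pays for locating the pair, which KIF does at the optimal rate. The first pays for certifying that the pair interacts. With balanced classes its base is $2$, the winning odds of Efron's nontransitive dice. The bound is attained by KIF followed by a rank-based confirmation step, whose validity rests on a rigidity property of nearly extremal dice. Correlation between the features never lowers the base below $2$. Main effects make certification harder: the logarithm of the sample size is then of order $\beta^{-2}$.
\end{abstract}

\noindent{\it Keywords:} Interaction screening; Additive models; Minimax testing; Nontransitive dice.

\section{Introduction}

An interaction filter returns a short list of pairs of features. The list is usually read as saying that the effect of one feature depends on the value of the other. For a binary label, the rival explanation is that each feature has its own, possibly nonlinear, effect and that these effects add up on the logit scale. A model-free filter assumes nothing about the shape of such effects. This paper measures what it costs to rule them out.

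\subsection{Related work}

\citet{AMO} introduced KIF, which compares the within-class and pooled Kendall's $\tau$ of each pair. They proved that it retains all pairs whose score is at least of order $n^{-r}$, $r<1/2$. Unlike the procedure of \citet{Fan}, it needs no Gaussian model. Their first simulation setting has Gaussian features and includes the log-odds $X_1X_2$ and $2X_1+2X_2+X_1X_2$. On real data, they test for absence of interaction by permuting the labels. That test is valid when the label is independent of the pair, a much narrower hypothesis than additivity.

It is well known that interaction depends on the scale \citep{BC}, and that misspecified or imperfectly measured main effects can create false interactions \citep{ST,Campos}. Nonparametric tests of additivity rely on smoothness \citep{Hardle}, and under smoothness bounds the minimax rates are polynomial \citep{Abram}. Without such bounds, the closest results are impossibility theorems. \citet{SP} showed that conditional independence, a special case of additivity, cannot be tested when the joint law is unrestricted. \citet{Barber} and \citet{Gao} give related results for binary regression and for models of interference. These theorems do not settle our problem. With independent features conditional independence can be tested, and some interactions can be certified.

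Our tools come from nontransitive dice. Among four independent random variables placed in a cycle, one fails to beat its successor with probability above $2/3$, and Efron's dice attain this value \citep{Usiskin,Trybula}. The version with four unequal probabilities corresponds to the boundary of the variable Lov\'asz local lemma on a $4$-cycle \citep[Theorem 4]{He}. \citet{VH} survey the subject and construct cycles from nested two-valued dice.

\subsection{Our proposal}

We determine the minimax sample size for certifying a product interaction of Gaussian features, including its polynomial factor, for every intercept and uniformly in the dimension. We know of no earlier result giving even its exponential order. For the lower bound, we construct a continuum of dice that reproduces the interaction exactly, except far in the tails. For the upper bound, we prove that a linked family of nearly extremal dice must obey one common inequality, out of four possible ones. This allows evidence to be pooled along the tails.

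Section 2 sets up the problem and the procedure. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 lists their limits. The proofs are in the appendices.

\section{Methodology}

We observe $n$ independent copies of $(X,Y)$, with $X=(X_1,\dots,X_p)$ and $Y\in\{0,1\}$. Write $\sigma(z)=1/(1+e^{-z})$ and $\pi_k=\PP(Y=k)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The KIF score is
\[
w_{j,l}=\sum_{k=0}^1\pi_k\,|\tau_k(X_j,X_l)-\tau(X_j,X_l)|,
\]
where $\tau$ is Kendall's coefficient and $\tau_k$ is its value in class $k$. Its sample version is $\hat w_{j,l}$. A positive score does not imply an interaction. If $X_1,X_2$ are independent and uniform on $[0,1]$ and $Y=\mathbf 1\{X_1+X_2>1\}$, then $\tau=0$, $\tau_0=\tau_1=-1/3$ and $w_{1,2}=1/3$.

We use a large and a small class of additive models.
\begin{itemize}
\item $\HH$ consists of all laws with independent features and $\PP(Y=1\mid X)=G(\sum_jf_j(X_j))$, where $G$ is a continuous distribution function and the $f_j$ are real Borel functions.
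\item $\HH_0(\mu)$ consists of all laws with $X\sim\mu$ and $\PP(Y=1\mid X)=\sigma(f_1(X_1)+f_2(X_2))$, where $f_1,f_2$ are infinitely differentiable and compactly supported.
\end{itemize}
A \emph{filter} is a possibly randomized rule that returns a set $\hat S$ of pairs. Fix $\alpha\in(0,1/2)$. The filter is \emph{valid} over a class if $\PP(\hat S\ne\emptyset)\le\alpha$ for every law in the class.

A function $\eta:\mathbb R^2\to[0,1]$ is a \emph{dice kernel} if there are real Borel functions $A,B$ such that, for independent uniform variables $\xi,\zeta$ and all $x,y$,
\[
\eta(x,y)=\PP\{A(x,\xi)<B(y,\zeta)\},\qquad \PP\{A(x,\xi)=B(y,\zeta)\}=0 .
\]
Such kernels will be seen to be indistinguishable from additive models.

To refute additivity we use $2\times2$ tables. Given a pair $(j,l)$ and Borel sets $I^\pm,J^\pm$ of positive probability, their \emph{table} $\theta$ has entries
\[
\theta_{uv}=\PP(Y=1\mid X_j\in I^u,\ X_l\in J^v),\qquad u,v\in\{+,-\}.
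\]
The table is \emph{crossed} if its gap $g=\min(\theta_{++},\theta_{--})-\max(\theta_{+-},\theta_{-+})$ is positive. Define four polynomials
\[
\Psi_r(\theta)=\theta_{++}\theta_{--}+(1-\theta_{+-})(1-\theta_{-+})+(1-d_r)o_r-1,
\]
where, for $r=1,2,3,4$ in turn,
\[
(d_r,o_r)=(\theta_{++},\theta_{-+}),\ (\theta_{--},\theta_{+-}),\ (\theta_{++},\theta_{+-}),\ (\theta_{--},\theta_{-+}).
\]
Each $\Psi_r$ is affine in each entry, with partial derivatives in $[-1,1]$. At a crossed table,
\begin{equation}\label{mono}
\frac{\partial\Psi_r}{\partial\theta_{++}},\ \frac{\partial\Psi_r}{\partial\theta_{--}}\ge g,\qquad
\frac{\partial\Psi_r}{\partial\theta_{+-}},\ \frac{\partial\Psi_r}{\partial\theta_{-+}}\le -g .
\end{equation}

For an intercept $b\in\mathbb R$, put
\[
\kappa=\log\{2\cosh(b/3)\},\qquad m=\sigma(b-\kappa),\qquad M=\sigma(b+\kappa).
\]
These numbers satisfy
\begin{equation}\label{crit}
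\frac mM+\frac{1-M}{1-m}=1,\qquad\text{equivalently}\qquad M^2-Mm+m^2=m .
\end{equation}
Indeed, after clearing denominators, \eqref{crit} reads $e^{3\kappa}-3e^\kappa=2\cosh b$, which is the triple-angle formula. The \emph{critical table} $\theta^*$ has $\theta^*_{++}=\theta^*_{--}=M$ and $\theta^*_{+-}=\theta^*_{-+}=m$. By \eqref{crit}, all four $\Psi_r$ vanish at $\theta^*$. For $b=0$ we get $(m,M)=(1/3,2/3)$, the table of Efron's dice.

We can now describe the \emph{confirmed KIF}, tuned to an intercept $b$ and an effect size $\beta$. Let $D$ be a large constant, and set
\[
t=\sqrt{1+\kappa/\beta},\qquad L=\lfloor t\rfloor,\qquad h=1/(5t),\qquad N=\lceil D\beta^{-3/2}\rceil .
\]
For $k=1,\dots,L$, let $x_k=t+(k-1)/t$ and $y_k=t^2/x_k$. These points lie on the hyperbola $\beta xy=\kappa+\beta$.
\begin{enumerate}
\item Run KIF on the first $n_1=\lfloor n/2\rfloor$ observations, and let $(j,l)$ be the top pair. If a class has fewer than two members, return $\emptyset$.
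\item Let $q_j(e)$ be the order statistic of $X_j$ of rank $\lceil n_1\Phi(e)\rceil$ in this half. Put
\[
I_k^+=\big(q_j(x_k+h),\,q_j(x_k+4h)\big],\qquad I_k^-=\big(q_j(-x_k-4h),\,q_j(-x_k-h)\big],
\]
and define $J_k^\pm$ likewise from $q_l$ and $y_k$. Let $\theta^{i,k}$ be the table of $I_i^\pm,J_k^\pm$.
\item For each $k$, estimate every entry of $\theta^{k,k}$ and $\theta^{1,k}$ by the mean label of the first $N$ observations of the second half that fall in its cell. If a cell has fewer than $N$, return $\emptyset$.
\item Return $\{(j,l)\}$ if both conditions below hold, and $\emptyset$ otherwise:
\begin{align}
\|\hat\theta^{k,k}-\theta^*\|_\infty,\ \|\hat\theta^{1,k}-\theta^*\|_\infty&\le\beta^{1/4}\quad\text{for all }k,\label{near}\\
\min_{1\le r\le4}\ \frac1L\sum_{k=1}^L\Psi_r(\hat\theta^{k,k})&>(\alpha LN)^{-1/2}.\label{pool}
\end{align}
\end{enumerate}
Like KIF, the procedure depends on the features only through their ranks.

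\section{Theoretical results}

We begin with four lemmas. The first two describe what an additive model can imitate.

\begin{lemma}
Let $\mu$ have continuous margins and let $\eta$ be a dice kernel. If a filter is valid over $\HH_0(\mu)$, then $\PP(\hat S\neq\emptyset)\le\alpha$ also when $X\sim\mu$ and $\PP(Y=1\mid X)=\eta(X_1,X_2)$.
\end{lemma}

\begin{lemma}
A continuous function $\eta:\mathbb R^2\to[0,1]$ is a dice kernel in each of the following cases.
\begin{itemize}
\item[i.] For each $x$, $\eta(x,\cdot)$ is monotone, in a direction that may depend on $x$, and $m'\le\eta\le M'$ for constants $0<m'<M'<1$ with
\[
\frac{m'}{M'}+\frac{1-M'}{1-m'}\ge1 .
\]
\item[ii.] $\eta$ is nondecreasing in $y$ everywhere, or nondecreasing in $x$ everywhere.
\end{itemize}
\end{lemma}

The next two describe what it cannot imitate.

\begin{lemma}
Under a law in $\HH$, every crossed table satisfies $\min_r\Psi_r(\theta)\le0$. In particular, no table has both diagonal entries above $2/3$ and both other entries below $1/3$.
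\end{lemma}

\begin{lemma}[Rigidity]
There is $\epsilon_0>0$, depending only on $b$, with the following property. Take a law in $\HH$, a pair $(j,l)$, and any number of Borel sets $I_k^\pm,J_k^\pm$ of positive probability. If all the tables $\theta^{k,k}$ and $\theta^{1,k}$ are within $\epsilon_0$ of $\theta^*$ in the maximum norm, then there is one index $r$ such that $\Psi_r(\theta^{k,k})\le0$ for every $k$.
\end{lemma}

Lemmas 1--4 are proved in Appendices A--D. Lemma 1 hides randomness in the fine structure of a feature, an idea we take from \citet{SP} and \citet{Barber}. The inequality in Lemma 3 is the known $4$-cycle inequality of Section 1.1. We give a geometric proof because Lemma 4 needs its equality cases. Lemma 3 alone would let $r$ change from table to table, and then all four averages in \eqref{pool} could have positive mean.

The alternatives are specified by two conditions.
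\begin{itemize}
\item[(C1)] $X\sim N(0,I_p)$, with $p\ge2$.
\item[(C2)] For an unknown pair $j<l$ and some $\beta>0$,
\[
\PP(Y=1\mid X)=\sigma(b+\gamma_1X_j+\gamma_2X_l+\beta X_jX_l).
\]
\end{itemize}
Let $n^*$ be the least $n$ for which some filter is valid over $\HH$ and, under (C1)--(C2), returns exactly $\{(j,l)\}$ with probability at least $1-\alpha$, whichever the pair is. Define $n_0^*$ in the same way with $\HH_0(N(0,I_p))$ in place of $\HH$. Clearly $n_0^*\le n^*$.

\begin{theorem}[Minimax sample size]
Let $\gamma_1=\gamma_2=0$. There are positive constants $c,C,\beta_0$, depending only on $b$ and $\alpha$, such that for all $\beta\le\beta_0$ and $p\ge2$,
\[
c\,\mathcal N\le n_0^*\le n^*\le C\,\mathcal N,\qquad
\mathcal N=\beta^{-5/2}\{2\cosh(b/3)\}^{1/\beta}+\beta^{-2}\log p .
\]
The confirmed KIF, with a suitable $D=D(b,\alpha)$, attains the upper bound.
\end{theorem}

The proof is in Appendix E. Knowing the link and the margins therefore saves at most a constant factor. The first term arises because only observations with $\beta|X_jX_l|>\kappa$ can refute additivity. They form a fraction of order $\beta^{1/2}e^{-\kappa/\beta}$ of the sample, and each carries information of order $\beta^2$. For $b=0$ and $\log p\le n^{1-\epsilon}$, the smallest certifiable coefficient is $(1+o(1))/\log_2n$, whereas KIF locates the pair once $\beta$ exceeds a multiple of $\sqrt{\log p/n}$.

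The exponential lower bound does not depend on independence of the features.

\begin{theorem}[Correlated features]
Let $\mu=N(0,\Sigma)$, where $\Sigma$ is any nonsingular correlation matrix. Let $X\sim\mu$ and $\PP(Y=1\mid X)=\sigma(b+\beta X_1X_2)$. For all $b$, $\beta>0$ and $n$, a filter valid over $\HH_0(\mu)$ satisfies
\[
\PP(\hat S\ne\emptyset)\le\alpha+2n\,2^{-1/\beta}.
\]
\end{theorem}

Many screening methods rely on heredity, the presence of main effects for the interacting features. For certification, heredity is an obstacle.

\begin{theorem}[Heredity]
Fix $p$, $b$ and $\gamma_1\ge\gamma_2\ge0$ with $\gamma_1>0$. Then
\[
\gamma_1^2\le\liminf_{\beta\downarrow0}2\beta^2\log n_0^*\le\limsup_{\beta\downarrow0}2\beta^2\log n^*\le(\gamma_1+\gamma_2)\big(\sqrt{\gamma_1}+\sqrt{\gamma_2}\big)^2 .
\]
In particular, $\log n^*\sim\gamma_1^2/(2\beta^2)$ when $\gamma_2=0$.
\end{theorem}

Theorems 2 and 3 are proved in Appendices F and G.

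\section{Examples}

The figures below are evaluated from formulas; no simulation is involved.

\subsection{A pure interaction}

Take $b=0$, no main effects and $\alpha=0.05$. Inequality \eqref{explicit} in Appendix E gives $n_0^*\ge2.68\,\beta^{-5/2}2^{1/\beta}$ for every $\beta>0$. Table 1 compares this with $43.3/\beta^2$, the usual local approximation to the sample size of a one-sided parametric test with the same errors.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\beta$ & $0.2$ & $0.1$ & $0.05$ & $0.02$\\
\midrule
Parametric test, about & $1.1\cdot10^3$ & $4.3\cdot10^3$ & $1.7\cdot10^4$ & $1.1\cdot10^5$\\
Any valid filter, at least & $4.7\cdot10^3$ & $8.6\cdot10^5$ & $5.0\cdot10^9$ & $5.3\cdot10^{19}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for the log-odds $\beta X_1X_2$, with the pair known.}
\end{table}

\subsection{An interaction with main effects}

For the log-odds $2X_1+2X_2+\beta X_1X_2$, Appendix G gives $n_0^*\ge0.9/\Phi(-2/\beta)$. This exceeds $2.8\cdot10^4$ at $\beta=1/2$ and $10^{15}$ at $\beta=1/4$. Neither this bound nor the previous one excludes certification at the values $\beta=1$, $n=200$ simulated by \citet{AMO}.

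\subsection{Bounded features}

Let $X_1,X_2$ be independent and uniform on $[-1,1]$, with log-odds $b+\beta X_1X_2$. If $0<\beta\le\kappa$, the regression function agrees on the square with its truncation to $[m,M]$. By Lemmas 1 and 2, no valid filter then has power above $\alpha$, at any sample size. If $\beta>\kappa$, four small corner squares give a crossed table at which all $\Psi_r$ are positive, by \eqref{mono}. By Lemma 3 a neighbourhood of this table contains no additive table, so the four cell frequencies give a consistent test. The threshold is exactly $\log\{2\cosh(b/3)\}$.

\section{Discussion}

KIF locates a weak Gaussian product interaction at the optimal rate, but any filter needs exponentially many observations in $1/\beta$ to show that the pair is not additive. The additive models responsible are smooth but oscillate rapidly. Thus a claim of interaction made from a smaller sample must rest on some further restriction, such as a bound on the oscillation of the main effects.

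Some points remain open. The confirmed KIF is tuned to $b$ and $\beta$, and $\beta_0$ is not explicit because Lemma 4 is proved by compactness. For correlated features we have only a lower bound. With two main effects, Theorem 3 gives the order of $\log n^*$ but not its constant. We have not treated alternatives with further active features, or more than two classes.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}

Let $A,B$ represent $\eta$. Fix $\lambda>0$ and an integer $\nu$. Cut the line into $\nu$ intervals that are equally likely for $X_1$, and let $i(x)$ index the interval containing $x$. Define $k(y)$ likewise for $X_2$. Draw independent uniform variables $\xi_1,\dots,\xi_\nu,\zeta_1,\dots,\zeta_\nu$ and set
\[
f_1(x)=-\lambda A(x,\xi_{i(x)}),\qquad f_2(y)=\lambda B(y,\zeta_{k(y)}).
\]
For each draw, $f_1$ and $f_2$ are real Borel functions. They are therefore almost sure limits, under the margins of $\mu$, of smooth compactly supported functions. The model with log-odds $f_1+f_2$ is then a total variation limit of members of $\HH_0(\mu)$, so $\PP(\hat S\ne\emptyset)\le\alpha$ under it. The bound persists after averaging over the draw.

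Except with probability at most $n^2/\nu$, no two observations share an interval in either coordinate. Given such features, distinct observations use distinct $\xi$'s and $\zeta$'s. Under the averaged law their labels are then independent, with success probabilities
\[
\eta_\lambda(x,y)=\EE\,\sigma\big(\lambda\{B(y,\zeta)-A(x,\xi)\}\big).
\]
Hence $\PP(\hat S\neq\emptyset)\le\alpha+n^2/\nu$ under the regression function $\eta_\lambda$. Let $\nu\to\infty$ and then $\lambda\to\infty$. As there are no ties, $\eta_\lambda\to\eta$ pointwise, and dominated convergence finishes the proof. \done

\section{Proof of Lemma 2}

Write $v=\sigma(y)\in(0,1)$. For fixed $x$, put $e(v)=\eta(x,y)$. When $e$ is monotone, extend it continuously to $[0,1]$.

i. Let $\lambda=1-m'/M'$, so that $0<\lambda\le(1-M')/(1-m')<1$. Let $B(y,\zeta)$ equal $v$ with probability $\lambda$ and $2-v$ otherwise. We define a distribution function $F_x$ that vanishes on $(-\infty,0)$ and equals $1$ on $[2,\infty)$. For $0<v\le1$, set
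\[
\begin{array}{lll}
F_x(v)=e(1)-\dfrac{e(1)-e(v)}{\lambda}, & F_x(2-v)=e(1), & \text{if $e$ is nondecreasing},\\[2ex]
F_x(v)=e(1), & F_x(2-v)=e(1)+\dfrac{e(v)-e(1)}{1-\lambda}, & \text{otherwise},
\end{array}
\]
and let $F_x(0)=F_x(0+)$. In both cases $F_x$ is continuous and nondecreasing on $(0,2)$. In the first case $F_x(0)\ge0$, because $e(0)\ge m'\ge(1-\lambda)e(1)$. In the second case $F_x(2-)\le1$, because $1-e(0)\ge1-M'\ge\lambda\{1-e(1)\}$.

Let $A(x,\cdot)$ be the quantile function of $F_x$; it is jointly Borel. Since $F_x$ has no atoms in $(0,2)$, there are no ties, and
\[
\PP(A<B)=\lambda F_x(v)+(1-\lambda)F_x(2-v)=e(v).
\]

ii. If $\eta$ is nondecreasing in $y$, take $B=v$ and let $F_x$ be the distribution function on $[0,1]$ that equals $e$ on $[0,1)$. The other case follows by exchanging the two dice and changing their signs. \done

\section{Proof of Lemma 3}

Order the plane coordinatewise. A \emph{path} is a map $\Gamma:[0,2]\to[0,1]^2$ whose two coordinates are nondecreasing and add up to the argument. Both coordinates are $1$-Lipschitz, so the paths form a compact space under the uniform distance. We identify a path with its image, which is compact, connected and totally ordered.

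Under a law in $\HH$, define the continuous distribution function
\[
H_J(z)=\EE\Big[G\Big(z+\sum_{i\ne j}f_i(X_i)\Big)\,\Big|\,X_l\in J\Big].
\]
Since $X_j$ is independent of the other features,
\begin{equation}\label{rep}
\PP(Y=1\mid X_j\in I,\ X_l\in J)=\EE\big[H_J(f_j(X_j))\mid X_j\in I\big].
\end{equation}
The points $(H_{J^+}(z),H_{J^-}(z))$, $z\in[-\infty,\infty]$, form a path $\Gamma$. By \eqref{rep}, the rows
\[
P=(\theta_{++},\theta_{+-}),\qquad Q=(\theta_{-+},\theta_{--})
\]
lie in the convex hull of $\Gamma$. We then say that $\Gamma$ \emph{carries} $\theta$.

Let $\Gamma$ be any path carrying a crossed table, so that $P_1>Q_1$ and $Q_2>P_2$. By the theorem of \citet{Fenchel}, each point in the convex hull of a compact connected planar set is a convex combination of two of its points. Thus
\[
P=(1-\lambda)S+\lambda T,\qquad Q=\omega U+(1-\omega)V,
\]
with $S\le T$ and $U\le V$ on $\Gamma$. The \emph{reflection} that exchanges the two coordinates and the two rows swaps $\Psi_1$ with $\Psi_2$ and $\Psi_3$ with $\Psi_4$. Using it if necessary, assume $S\le U$. We have $U\le T$, since $T\le U$ would give $P\le Q$. There are two cases.
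\begin{itemize}
\item \emph{Interlaced case:} $S\le U\le T\le V$.
\item \emph{Nested case:} $S\le U\le V\le T$. Here $S\le Q\le T$, and we replace $(U,V,\omega)$ by $(Q,(1,1),1)$. The new $U$ need not lie on $\Gamma$.
\end{itemize}
In either case we now have $S\le U\le T\le V$, and both convex combinations still hold.

Put $s=U_1\in[0,Q_1]$ and $s'=T_1\in[P_1,1]$. From $S_1\le s$, $V_1\ge s'$, $S_2\ge0$ and $V_2\le1$ we obtain, in turn,
\begin{equation}\label{four}
\lambda\ge\frac{P_1-s}{s'-s}>0,\quad \omega\ge\frac{s'-Q_1}{s'-s}>0,\quad P_2\ge\lambda T_2,\quad 1-Q_2\ge\omega(1-U_2).
\end{equation}
Consequently
\begin{equation}\label{chain}
\begin{split}
R(s,s')&:=(s'-s)\Big\{\frac{P_2}{P_1-s}+\frac{1-Q_2}{s'-Q_1}\Big\}\\
&\ge\frac{P_2}{\lambda}+\frac{1-Q_2}{\omega}\ \ge\ T_2+1-U_2\ \ge\ 1 .
\end{split}
\end{equation}
Since $(s'-s)/(P_1-s)=1+(s'-P_1)/(P_1-s)$, the function $R$ is convex in $s$. It is convex in $s'$ for the same reason. So $R\ge1$ at some corner of $[0,Q_1]\times[P_1,1]$. Direct calculation gives
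\begin{equation}\label{corners}
\begin{aligned}
1-R(0,1)&=\frac{\Psi_1(\theta)}{P_1(1-Q_1)}, &\qquad 1-R(0,P_1)&=\frac{\Psi_3(\theta)}{P_1-Q_1},\\
1-R(Q_1,1)&=\frac{\Psi_4(\theta)}{P_1-Q_1}, & 1-R(Q_1,P_1)&=Q_2-P_2>0 .
\end{aligned}
\end{equation}
Hence some $\Psi_r(\theta)\le0$. The last assertion of the lemma follows from \eqref{mono}, since all $\Psi_r$ vanish at the critical table for $b=0$. \done

\section{Proof of Lemma 4}

Let $\Gamma_1,\dots,\Gamma_4$ be the polygonal paths from $(0,0)$ to $(1,1)$ with the following intermediate vertices:
\[
\begin{array}{ll}
\Gamma_1:\ (0,m/M),\ (1,m/M); & \Gamma_2:\ (m/M,0),\ (m/M,1);\\
\Gamma_3:\ (0,m),\ (M,m),\ (M,1);\qquad & \Gamma_4:\ (m,0),\ (m,M),\ (1,M).
\end{array}
\]
They are distinct. Choose disjoint open balls $\mathcal B_1,\dots,\mathcal B_4$ of equal radius around them. The reflection fixes $\theta^*$ and permutes these balls as it permutes the $\Psi_r$.

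\medskip\noindent\emph{Claim.} There is $\epsilon_0>0$ such that, if a path $\Gamma$ carries $\theta$ and $\|\theta-\theta^*\|_\infty\le\epsilon_0$, then for some $r$ both $\Gamma\in\mathcal B_r$ and $\Psi_r(\theta)\le0$.

\medskip
Suppose not, and take a sequence of counterexamples with $\theta\to\theta^*$. Apply the construction of Appendix C to each. After passing to a subsequence and reflecting, we may assume that $S\le U$ throughout, that the same case always occurs, and that the paths, points and weights converge. The limits satisfy \eqref{four} and \eqref{chain} with $P=(M,m)$ and $Q=(m,M)$.

\medskip\noindent\emph{Step 1: the limit of $(s,s')$.}
At $\theta^*$, \eqref{corners} shows that $R=1$ at the corners $(0,1)$, $(0,M)$ and $(m,1)$, and that $R<1$ at $(m,M)$. The function $R$ is strictly convex along the edges $s=0$ and $s'=1$, and affine along the other two edges. Together with convexity in each variable, this gives $R<1$ everywhere except at the first three corners. It also shows that both inward partial derivatives are strictly negative at each of these corners. By \eqref{chain}, the limit of $(s,s')$ is $(0,1)$, $(0,M)$ or $(m,1)$. Let $r=1$, $3$ or $4$ accordingly.

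\medskip\noindent\emph{Step 2: the inequality.}
The partial derivatives of $R$ are continuous in $(\theta,s,s')$, so they keep their signs near the limit. Far enough along the sequence, moving $(s,s')$ to the corresponding corner of $[0,Q_1]\times[P_1,1]$ does not decrease $R$. Thus $R\ge1$ at that corner, and \eqref{corners} gives $\Psi_r(\theta)\le0$.

\medskip\noindent\emph{Step 3: the limit path.}
In the limit, equality holds throughout \eqref{chain}, and hence throughout \eqref{four}. Therefore
\[
U=(s,z),\qquad T=(s',z),\qquad z=\frac{m(s'-s)}{M-s}.
\]
Moreover $S=(s,0)$ unless $\lambda=1$, and $V=(s',1)$ unless $\omega=1$. If $\lambda=1$ then $s'=M$, so $s=0$ and $(s,0)$ is the origin. If $\omega=1$ then $s=m$, so $s'=1$ and $(s',1)=(1,1)$.

In the interlaced case, the limit path thus contains $(s,0)$, $(s,z)$, $(s',z)$ and $(s',1)$. By \eqref{crit}, $z$ equals $m/M$, $m$ or $M$ for $r=1$, $3$ or $4$. A path containing two points of a horizontal or vertical line contains the segment between them. Hence the limit path is $\Gamma_r$.

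In the nested case $s=m$, so $r=4$, and the limit path contains $S=(m,0)$ and $T=(1,M)$. Let $U^0,V^0$ be the limits of the two points that were replaced. They lie on the limit path and satisfy $S\le U^0\le Q\le V^0\le T$, so $U^0_1=m$ and $V^0_2=M$. Since $Q=(m,M)$ is a convex combination of $U^0$ and $V^0$, one of them equals $Q$. The limit path is therefore $\Gamma_4$.

Far enough along the sequence, we thus have both $\Gamma\in\mathcal B_r$ and $\Psi_r(\theta)\le0$. This contradiction proves the claim.

\medskip\noindent\emph{Step 4: a common index.}
Fix $k$. For $a\in[0,1]$, let $\Gamma^a$ be the path formed by the two distribution functions $(1-a)H_{J_1^\pm}+aH_{J_k^\pm}$. It is continuous in $a$, because changing both functions uniformly by at most $\epsilon$ moves the path by at most $3\epsilon$. By \eqref{rep} with $I=I_1^\pm$, the path $\Gamma^a$ carries $(1-a)\theta^{1,1}+a\theta^{1,k}$, which is within $\epsilon_0$ of $\theta^*$. By the claim, $\Gamma^a$ stays in the union of the four disjoint balls, and by connectedness it stays in one of them.

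So the paths of all the pairs $J_k^\pm$ lie in the same ball $\mathcal B_r$ as the path of $J_1^\pm$. The path of $J_k^\pm$ also carries $\theta^{k,k}$. The claim now gives $\Psi_r(\theta^{k,k})\le0$ with this same $r$. \done

\section{Proof of Theorem 1}

Throughout, $c$ and $C$ are positive constants depending only on $b$ and $\alpha$, and $\beta$ is small. Write $\eta(x,y)=\sigma(b+\beta xy)$.

\medskip\noindent\emph{Lower bound, first term.}
Let $\eta^\circ$ be $\eta$ truncated to $[m,M]$. By \eqref{crit} and Lemma 2.i it is a dice kernel. By Lemma 1, a successful valid filter can exist only if the laws of the sample under $\eta$ and $\eta^\circ$ are at total variation distance at least $1-2\alpha$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ then give $n\chi^2\ge2(1-2\alpha)^2$, where
\[
\chi^2=\EE\,\frac{(\eta-\eta^\circ)^2}{\eta^\circ(1-\eta^\circ)}\le C\beta^2\,\EE\big(|X_1X_2|-\kappa/\beta\big)_+^2 .
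\]
Write $X_1X_2=(Z_1^2-Z_2^2)/2$ with independent standard normal $Z_1,Z_2$. Then
\[
\PP(|X_1X_2|>s)\le4\Phi(-\sqrt{2s})\le\frac{2e^{-s}}{\sqrt{\pi s}},\qquad
\EE(|X_1X_2|-s)_+^2\le\frac{4e^{-s}}{\sqrt{\pi s}} .
\]
Hence $n_0^*\ge c\beta^{-5/2}e^{\kappa/\beta}$. When $b=0$, both $\eta^\circ(1-\eta^\circ)$ and the largest slope of $\sigma$ on the truncated region equal $2/9$. We may then take $C=2/9$, and for every $\beta>0$,
\begin{equation}\label{explicit}
n_0^*\ge\tfrac94(1-2\alpha)^2\sqrt{\pi\log2}\ \beta^{-5/2}\,2^{1/\beta}.
\end{equation}

\medskip\noindent\emph{Lower bound, second term.}
Let $\PP_0$ make $Y$ independent of $X$, with $\PP_0(Y=1)=\pi_1=\EE\eta$. Constants are dice kernels, so Lemma 1 applies to $\PP_0$. Take $\lfloor p/2\rfloor$ disjoint pairs, and let $\Lambda_e$ be the likelihood ratio of one observation when the pair $e$ is active. Then $\EE_0\Lambda_e\Lambda_{e'}=1$ for $e\ne e'$, and
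\[
\EE_0\Lambda_e^2=1+\mathrm{Var}(\eta)/(\pi_0\pi_1)\le1+C\beta^2 .
\]
The uniform mixture of these alternatives has $\chi^2$-divergence at most $(e^{Cn\beta^2}-1)/\lfloor p/2\rfloor$ from $\PP_0^n$. This must be at least $4(1-2\alpha)^2$, so $n_0^*\ge c\beta^{-2}\log p$.

\medskip\noindent\emph{Validity of the confirmed KIF.}
Condition on the first half of the sample, which fixes the pair and the sets. If some cell has probability zero, the output is almost surely empty. Otherwise, extend the second half to an infinite independent sequence. The first $N$ labels in a cell are then independent Bernoulli variables whose mean is the table entry, and disjoint cells give independent labels.

The $4L$ cells of the tables $\theta^{k,k}$ are disjoint. Since $\Psi_r$ is affine and $1$-Lipschitz in each entry, independence and the Efron--Stein inequality give
\begin{equation}\label{var}
\EE\,\Psi_r(\hat\theta^{k,k})=\Psi_r(\theta^{k,k}),\qquad
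\mathrm{Var}\Big\{\frac1L\sum_k\Psi_r(\hat\theta^{k,k})\Big\}\le\frac1{LN}.
\end{equation}
This holds under any law.

Now take a law in $\HH$, with $\beta^{1/4}\le\epsilon_0/2$. If some $\theta^{k,k}$ or $\theta^{1,k}$ is farther than $\epsilon_0$ from $\theta^*$, Hoeffding's inequality bounds the probability of \eqref{near} by $2e^{-N\epsilon_0^2/2}\le\alpha$. Otherwise, Lemma 4 gives an $r$ for which the average in \eqref{pool} has nonpositive mean. By \eqref{var} and Chebyshev's inequality, \eqref{pool} then has probability at most $\alpha$.

\medskip
It remains to prove power. Assume (C1)--(C2) with active pair $(1,2)$, and let $n\ge C'\mathcal N$, where the constant $C'$ is chosen last.

\medskip\noindent\emph{KIF finds the pair.}
All pooled coefficients vanish. Any pair other than $(1,2)$ contains a feature that is independent of the other feature and $Y$ jointly, so its score is $0$. For the active pair, with $X'$ an independent copy of $X$,
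\[
\pi_1^2\tau_1=\EE\big[\operatorname{sgn}(X_1-X_1')\operatorname{sgn}(X_2-X_2')\,\eta(X_1,X_2)\,\eta(X_1',X_2')\big].
\]
Insert $\eta=\sigma(b)+\beta\sigma'(b)xy+O(\beta^2x^2y^2)$, and use $\EE[X_1\operatorname{sgn}(X_1-X_1')]=\pi^{-1/2}$. This gives
\[
\pi_1^2\tau_1=\frac2\pi\,\sigma(b)\sigma'(b)\,\beta+O(\beta^2),
\]
so $w_{1,2}\ge c\beta$. Inequality (C.5) of \citet{AMO}, for two classes, yields
\[
\PP\Big(\max_{j,l}|\hat w_{j,l}-w_{j,l}|>\epsilon\Big)\le10p^2e^{-n_1\epsilon^2/288}.
\]
Here we set aside the event that a class has fewer than two members, whose probability tends to $0$. With $\epsilon=c\beta/3$ and $C'$ large, the first step selects $(1,2)$ except with probability at most $\alpha/4$.

\medskip\noindent\emph{The cut points are accurate.}
The $8L$ arguments $e$ of $q_1$ and $q_2$ satisfy $t-1\le|e|\le t+1$. On $[e-h,e+h]$ the density $\varphi$ varies by a bounded factor. If $|q_j(e)-e|>h$, then the number of first-half values below $e+h$, or the number below $e-h$, deviates from its mean by at least $cn_1h\varphi(e)$. Both counts have variance at most $Cn_1\varphi(e)$. Since $n_1\ge e^{t^2}$, Chebyshev's inequality bounds the total failure probability by
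\[
\frac{CL}{n_1h^2\varphi(t+1)}\le Ct^3e^{t-t^2/2}\longrightarrow0 .
\]
From now on, condition on a first half for which the pair is correct and every cut point is accurate to within $h$.

\medskip\noindent\emph{The cells are well filled.}
The set $I_k^+$ has length at least $h$ and lies in $[x_k,x_k+1/t]$. The analogous statements hold for $I_k^-$ and $J_k^\pm$. At each point $(x,y)$ of each cell used, we therefore have
\[
t^2-t\le|xy|\le t^2+4,\qquad \big||x|-|y|\big|\le2,\qquad x^2+y^2\le2t^2+12 .
\]
Each cell has probability at least $h^2e^{-t^2-6}/(2\pi)\ge c\beta e^{-\kappa/\beta}$. Given $D$, choose $C'$ so large that each expected count is at least $2N$. By Chernoff's bound, some cell has fewer than $N$ points with probability at most $8Le^{-N/4}\to0$.

\medskip\noindent\emph{Both conditions hold.}
On every cell, $\beta|xy|=\kappa+O(\beta^{1/2})$. All the tables used are thus within $O(\beta^{1/2})$ of $\theta^*$. By Hoeffding's inequality, \eqref{near} fails with probability at most $16Le^{-N\beta^{1/2}/2}\to0$.

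On the cells of $\theta^{k,k}$ we have, more precisely, $\beta|xy|\ge\beta x_ky_k=\kappa+\beta$. The diagonal entries of $\theta^{k,k}$ are therefore at least $M+c\beta$, and the other two are at most $m-c\beta$. By \eqref{mono}, $\Psi_r(\theta^{k,k})\ge c_1\beta$ for all $r$ and $k$, where $c_1=c_1(b)>0$. Since $LN\ge cD\beta^{-2}$, we can fix $D$ so that $5(\alpha LN)^{-1/2}\le c_1\beta$. By \eqref{var}, each of the four averages then violates \eqref{pool} with probability at most $\alpha/16$.

The total failure probability is at most $\alpha/2+o(1)$ as $\beta\to0$, uniformly in $p$. \done

\section{Proof of Theorem 2}

Let $\rho=\Sigma_{12}$. Define $\eta^\circ$ by truncating $\beta xy$ to $[-(1-\rho)\log2,\ (1+\rho)\log2]$ inside $\sigma(b+\beta xy)$. The extreme values $m'<M'$ of $\eta^\circ$ have odds ratio $4$. By the inequality of arithmetic and geometric means,
\[
\frac{m'}{M'}+\frac{1-M'}{1-m'}\ge2\Big\{\frac{m'(1-M')}{M'(1-m')\,}\Big\}^{1/2}=1 .
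\]
So $\eta^\circ$ is a dice kernel, and Lemma 1 applies to it.

For independent standard normal $Z_1,Z_2$, we can write
\[
X_1X_2=\tfrac12(1+\rho)Z_1^2-\tfrac12(1-\rho)Z_2^2 .
\]
The truncation is active only if $\max(Z_1^2,Z_2^2)>2\log2/\beta$. Since $\PP(Z_1^2>2s)\le e^{-s}$, this has probability at most $2\cdot2^{-1/\beta}$. The two laws of the sample are therefore within total variation distance $2n\,2^{-1/\beta}$. \done

\section{Proof of Theorem 3}

\emph{Lower bound.} The function
\[
\eta^\circ(x,y)=\sigma\big(b+\gamma_2y+x(\gamma_1+\beta y)_+\big)
\]
is continuous and nondecreasing in $x$, so it is a dice kernel by Lemma 2.ii. It equals the true regression function unless $y<-\gamma_1/\beta$. Lemma 1 gives $n_0^*\,\Phi(-\gamma_1/\beta)\ge1-2\alpha$, and the first inequality follows.

\medskip\noindent\emph{Upper bound.} The log-odds equal
\[
b+\beta^{-1}\big\{(\beta x+\gamma_2)(\beta y+\gamma_1)-\gamma_1\gamma_2\big\}.
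\]
Fix $a>\sqrt{\gamma_1\gamma_2}$, and put
\[
I^\pm=\{x:\pm(\beta x+\gamma_2)\ge a\},\qquad J^\pm=\{y:\pm(\beta y+\gamma_1)\ge a\}.
\]
Fix an integer $N_0$ with $p^2(2/3)^{N_0}\le\alpha/2$. Report a pair if each of its four cells has at least $N_0$ observations, the first $N_0$ labels in each diagonal cell are all $1$, and the first $N_0$ labels in each other cell are all $0$.

By Lemma 3, under $\HH$ a given pair is reported with probability at most $(2/3)^{N_0}$. Hence the filter is valid. Under (C1)--(C2), the table of an inactive pair has equal rows or equal columns, so the same bound applies to it.

For the active pair, the diagonal entries tend to $1$ and the others to $0$ as $\beta\to0$. Every cell has probability at least
\[
q=\Phi\Big(-\frac{a+\gamma_1}{\beta}\Big)\Phi\Big(-\frac{a+\gamma_2}{\beta}\Big).
\]
With $n=\lceil1/(\beta q)\rceil$, the active pair is reported with probability tending to $1$. Thus
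\[
\limsup_{\beta\downarrow0}2\beta^2\log n^*\le(a+\gamma_1)^2+(a+\gamma_2)^2 .
\]
Letting $a\downarrow\sqrt{\gamma_1\gamma_2}$ gives the stated bound. \done

\end{document}
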